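\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{range}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Basis Recovery in Linear Programming]{Basis Recovery in Linear Programming: Sparsification, Random Walks, and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how fast a solution of a linear program with an $m\times n$ constraint matrix $A$ can be converted into a vertex, and an optimal primal--dual pair into an optimal basis. The method of Beling and Megiddo (1998) finds a basic solution in about $nm^{1.53}$ arithmetic operations. It would still need $nm^{1.5}$ if the matrix multiplication exponent $\omega$ were $2$. We close the gap between these problems and linear algebra.

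Starting from the sparsification procedure that Liu and Zuazua use for shallow neural networks, we compute an optimal basis deterministically in $O(nm^{\omega-1})$ operations, and a primal vertex in $O(n+\nnz(A)+m^\omega\log(2+n/m))$. We then construct a recursive random walk that finds a dual vertex, and hence an optimal basis, in an expected $(n+\nnz(A)+m^\omega)\,m^{\varepsilon}$ operations up to logarithmic factors, for every $\varepsilon>0$. None of these bounds depends on a bit length or a condition number.
\end{abstract}

\maketitle

\section{Introduction}

A linear program and its dual take the form
\begin{align}
&\min_{x\in\R^n}\ \langle c,x\rangle, \qquad \text{s.t. } Ax=b,\ x\ge 0, \tag{P}\label{P}\\
&\max_{y\in\R^m}\ \langle b,y\rangle, \qquad \text{s.t. } \langle a_i,y\rangle\le c_i,\quad\text{for } i=1,\dots,n, \tag{D}\label{D}
\end{align}
where $a_1,\dots,a_n$ are the columns of $A\in\R^{m\times n}$. A \emph{basis} is a set of $m$ indices whose columns are linearly independent. It is \emph{optimal} if it contains the support of a feasible $x$ and all its constraints are active at some feasible $y$.

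Many uses of linear programming require a vertex or a basis, among them sparse recovery, rounding and warm starts. Interior-point methods generally approach the relative interior of the optimal face. They are therefore followed by a separate step, called purification, crossover or basis recovery.

\subsection{Motivation and statement of the problems}
The same need arises in the work of Liu and Zuazua \cite{LZ}. They relax the training of a shallow neural network to a convex problem over measures. Its extreme solutions have at most as many atoms as there are data points, so they are finite networks. To reach such a solution from a wide network, their Algorithm~1 moves the outer weights along a kernel vector of the activation matrix and permanently discards the neurons whose weights vanish. We apply this idea to a question that \cite{LZ} does not consider: the arithmetic complexity of the following three problems.

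\begin{itemize}
\item[(VP)] \emph{Primal vertex.} Given a feasible $x$ for \eqref{P}, find a feasible $x'$ with $\langle c,x'\rangle\le\langle c,x\rangle$ whose support indexes linearly independent columns.
\item[(VD)] \emph{Dual vertex.} Given a feasible $y$ for \eqref{D}, find a feasible $y'$ with $\langle b,y'\rangle\ge\langle b,y\rangle$ and a basis of constraints active at $y'$.
\item[(OB)] \emph{Optimal basis.} Given optimal solutions $x$ and $y$, find an optimal basis.
\end{itemize}

Pivoting solves all three in $O(nm^2)$ operations \cite{Meg}. Beling and Megiddo \cite{BM} used fast matrix multiplication to find basic solutions in $O(nm^{1.594})$ operations. With later bounds for rectangular products, this becomes about $nm^{1.53}$; see \cite{vdB}. To our knowledge, about $m^{2.53}$ has remained the best bound for $n=2m$, whereas a linear system of that size is solved in $O(m^{2.372})$ operations. The question is whether this gap is inherent.

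\subsection{Methodology and main results}
Write $W=n+\nnz(A)$ for the size of the input. Table \ref{table} lists our bounds.

\begin{table}[h]
\begin{tabular}{|c|c|c|}
\hline
Problem & Deterministic & Randomized (expected cost)\\ \hline
(VP) & $O(W+m^\omega\log(2+n/m))$ & not needed\\ \hline
(VD), (OB) & $O(nm^{\omega-1})$ & $O((W+m^\omega)\,m^\varepsilon\log^{C_\varepsilon}(2n))$\\ \hline
\end{tabular}
\smallskip
\caption{Bounds from Corollary \ref{cor:dual} and Theorems \ref{thm:primal}, \ref{thm:dual} and \ref{thm:main}.}
\label{table}
\end{table}

\textit{Sparsification.}
A discarded variable never returns. Hence the directions of motion can be listed in advance, and each only has to be corrected so that it vanishes on the variables already discarded. This is Gaussian elimination with a fixed column order, in which the ratio test chooses the pivot rows. It can be organized recursively (Lemma \ref{lem:sweep}). Merging columns into groups then solves (VP) at the cost of reading the input and performing logarithmically many eliminations of size $m$.

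\medskip
\textit{Random walk.}
Dual constraints cannot be merged, because a point may satisfy their sum and violate one of them. A ratio test reads the whole matrix, and $m$ tests are needed. We avoid this by moving in a nested family of subspaces. Each is spanned by nearly orthogonal constraint normals, in a metric built from a random sample of the constraints. The walk must hit many constraints in such a subspace, while most of the others vary very little on it. Since the walk is subgaussian, those others can be ignored.

\medskip
\textit{Optimality.}
Solving a linear system reduces to (VP) and to (VD), and finding a column basis reduces to (OB) (Proposition \ref{prop:lower}). Our bounds match the best exponents known for these tasks, up to the arbitrary $\varepsilon$.

\subsection{Main contributions}
For $n=O(m)$, we lower the exponent of all three problems from about $2.53$ to $\omega$, by deterministic strongly polynomial algorithms. For wide or sparse matrices, we show that the only further cost is almost that of reading the input. The main technical contribution is the random walk of Section \ref{sec:walk}.

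All bounds count exact arithmetic operations. We make no claim about numerical stability, or about the bit complexity of the randomized algorithm.

\subsection{Related works}
\textit{Basis recovery.}
Megiddo \cite{Meg} showed that (OB) can be solved in strongly polynomial time, using a primal phase and a dual phase. We keep that division. The speedups in \cite{BM,vdB} batch the updates of a basis inverse, and their exponent of $m$ is at least $1.5$ for every value of $\omega$. Interior-point methods solve \eqref{P} approximately in about $n^\omega$ operations for the current $\omega$ \cite{CLS}, or in about $nm+m^{2.5}$ \cite{BLL}. These costs carry logarithmic factors in the accuracy and the scale of the data, and the output need not be a vertex.

\medskip
\textit{Carath\'eodory reduction.}
The procedure of \cite{LZ} is a form of the classical proof of Carath\'eodory's theorem. The grouping used in Theorem \ref{thm:primal} is due to Litterer and Lyons \cite{LL}; see also \cite{MJF}. Tchernychova \cite{Tch} combines it with elimination on a kernel basis and obtains $O(nm+m^3\log(n/m))$ operations. The recursion in Lemma \ref{lem:sweep} is that of recursive LU factorization \cite{BH,Tol}. What we add there is the observation that the ratio test is an admissible pivot rule for it.

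\medskip
\textit{Walks and sampling.}
Random walks that stay on the constraints they hit come from discrepancy theory \cite{LM}; a fast implementation in that setting is given in \cite{DSW}. Sampling the constraints of a linear program goes back to Clarkson \cite{Cla}, and building a metric from a crude row sample appears in \cite{CLM}. Selecting nearly orthogonal vectors at random follows the approach of Bourgain and Tzafriri \cite{BT}. Interior-point methods such as \cite{BLL} also save work by tracking only the slacks that change appreciably. The problem of finding a column basis was solved in $W+m^\omega$ operations, up to logarithms, by Cheung, Kwok and Lau \cite{CKL}.

\subsection{Organization}
Section \ref{sec:sweep} contains the deterministic algorithms, and Section \ref{sec:walk} the random walk. Section \ref{sec:basis} combines them to recover an optimal basis. Section \ref{sec:discussion} discusses optimality and two applications. The longer proofs are collected in Section \ref{sec:proof}, and Section \ref{sec:conclusion} lists remaining questions.

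\subsection{Notations}
Fix $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations by a recursive bilinear algorithm over $\mathbb Q$. One may take $\omega=2.372$ \cite{ADV}. Field operations and comparisons have unit cost. The randomized algorithm also uses square roots and uniform and Gaussian random variables at unit cost.

Columns of $A$ are stored as lists of nonzero entries. We put $w_i=1+\nnz(a_i)\le m+1$ and $W(S)=\sum_{i\in S}w_i$. We often regard $a_i$ as the linear form $a_i(u)=\langle a_i,u\rangle$, which is evaluated in $O(w_i)$ operations. The rows of a matrix $D$ indexed by $I$ form the matrix $D[I]$, and $\|\cdot\|_F$ is the Frobenius norm.

We use two known results.

\begin{thm}[Fast elimination \cite{BH,IMH,JPS}]\label{thm:la}
For $p\ge r$, the lexicographically first maximal independent subfamily of $p$ vectors in $\R^r$ can be found in $O(pr^{\omega-1})$ operations. For matrices with $O(r)$ rows and columns, inverses, kernel bases and $LDL^{\top}$ factorizations of positive definite matrices can be computed in $O(r^\omega)$ operations.
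\end{thm}

\begin{thm}[Vapnik--Chervonenkis, Dudley; see \cite{Dud} and {\cite[Sec.\ 8.3]{Ver}}]\label{thm:vc}
Let $\mathcal F$ be a vector space of real functions on a finite probability space $(S,\mu)$, of dimension at most $p$. Let $\mu_r$ be the empirical measure of $r$ independent samples from $\mu$. Then, for an absolute constant $C$,
\[
\E\sup_{f\in\mathcal F}|\mu\{f>0\}-\mu_r\{f>0\}|\le C\sqrt{p/r}.
\]
\end{thm}

\section{Sparsification by recursive elimination}\label{sec:sweep}

\begin{ass}\label{ass}
(1) Both \eqref{P} and \eqref{D} are feasible. (2) The matrix $A$ has rank $m$.
\end{ass}

By weak duality, (1) makes both optimal values finite. The versions of (VP) and (VD) without an objective are the cases $c=0$ and $b=0$.

\subsection{The recursive sweep}
Algorithm \ref{alg:sweep} acts on a global vector $s\in\R^N_+$ and uses a fixed cost vector $f\in\R^N$.

\begin{algorithm}[h]
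\caption{$\textsc{Sweep}(D)$}\label{alg:sweep}
\eIf{$D$ has a single column $d$}{
Replace $d$ by $-d$ if necessary, so that $\langle f,d\rangle\le0$ and $d$ has a negative entry\;
Choose $i$ minimizing $s_i/|d_i|$ among the indices with $d_i<0$\;
Replace $s$ by $s+(s_i/|d_i|)\,d$ and return $\{i\}$\;
}{
Split the columns as evenly as possible, $D=(D_1,D_2)$\;
$I_1=\textsc{Sweep}(D_1)$\;
$\widetilde D=D_2-D_1\,D_1[I_1]^{-1}D_2[I_1]$\;
$I_2=\textsc{Sweep}(\widetilde D)$\;
Return $I_1\cup I_2$\;
}
\end{algorithm}

\begin{lem}\label{lem:sweep}
Let $D\in\R^{N\times k}$ have rank $k\ge1$. Suppose that $\langle f,\cdot\rangle$ is bounded below on $\mathcal P=(s+\range D)\cap\R^N_+$. Then $\textsc{Sweep}(D)$ replaces $s$ by a point $s'\in\mathcal P$ and returns a set $I$ of $k$ indices such that
\[
\langle f,s'\rangle\le\langle f,s\rangle,\qquad s'_i=0\ \text{ for } i\in I,\qquad D[I]\text{ is invertible}.
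\]
It uses $O(Nk^{\omega-1})$ operations.
\end{lem}

\begin{proof}
Let $k=1$. If $\langle f,d\rangle\neq0$, choose the sign that makes it negative. Then $d$ has a negative entry, because the cost is bounded below. If $\langle f,d\rangle=0$, one of $\pm d$ has a negative entry. In both cases the ratio test gives the conclusions.

Let $k>1$ and argue by induction. The first call makes $s$ vanish on $I_1$, with $D_1[I_1]$ invertible. The matrix $(D_1,\widetilde D)$ arises from $D$ by invertible column operations. Hence $\widetilde D$ has full column rank, and the second call takes place inside $\mathcal P$. Since $\widetilde D[I_1]=0$, that call keeps $s$ equal to zero on $I_1$, and $I_2\cap I_1=\emptyset$. The rows $I_1\cup I_2$ of $(D_1,\widetilde D)$ form a block triangular matrix with invertible diagonal blocks. So $D[I]$ is invertible.

Computing $\widetilde D$ costs $O(Nk^{\omega-1})$. Summing over the depths $j$ of the recursion gives $O\big(\sum_j2^jN(k/2^j)^{\omega-1}\big)$, which is $O(Nk^{\omega-1})$ since $\omega>2$.
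\end{proof}

\subsection{Dual and primal vertices}

\begin{cor}\label{cor:dual}
Under Assumption \ref{ass}, problem \textup{(VD)} can be solved deterministically in $O(nm^{\omega-1})$ operations.
\end{cor}

\begin{proof}
Compute any $f$ with $Af=b$. Apply Lemma \ref{lem:sweep} with $s=c-A^\top y$ and $D=A^\top$, noting that $\langle f,s\rangle=\langle f,c\rangle-\langle b,y\rangle$. The returned set $I$ is a basis, and $y'$ is the solution of $a_i(y')=c_i$ for $i\in I$.
\end{proof}

\begin{thm}\label{thm:primal}
Under Assumption \ref{ass}\textup{(1)}, problem \textup{(VP)} can be solved deterministically in $O(W+m^\omega\log(2+n/m))$ operations.
\end{thm}

\begin{proof}
\textbf{Step 1} (Groups). Order the columns by nonincreasing $w_j$, using counting sort. A \emph{group of level $t$} is a nonempty residue class of indices modulo $2^tm$. Each member of a group, except the first, weighs at most the average of the $2^tm$ columns just before it. These blocks of columns are disjoint, so a group $G$ of level $t$ satisfies
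\begin{equation}\label{eq:group}
W(G)\le \frac{W}{2^tm}+m+1.
\end{equation}
Put $a_G=\sum_{j\in G}x_ja_j$ and $c_G=\sum_{j\in G}x_jc_j$.

\smallskip\noindent
\textbf{Step 2} (Refinement). At level $t$ we keep at most $m$ groups, with multipliers $\lambda_G>0$ such that
\[
\sum_G\lambda_Ga_G=b,\qquad \sum_G\lambda_Gc_G\le\langle c,x\rangle .
\]
At level $0$ we take all groups, with $\lambda_G=1$. To advance, split each kept group into its at most two subgroups of the next level, which inherit its multiplier. Compute a basis $D$ of the kernel of the matrix $(a_G)$, which has at most $2m$ columns.

If the kernel is nonzero, run $\textsc{Sweep}(D)$ with $s=(\lambda_G)$ and $f=(c_G)$, and discard the groups whose multiplier is zero. Lemma \ref{lem:sweep} applies, because every feasible $\lambda$ defines a feasible point of \eqref{P} with the same cost. As $D[I]$ is invertible, no nonzero kernel vector vanishes on $I$. So in either case the remaining vectors $a_G$ are independent, and there are at most $m$ of them.

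\smallskip\noindent
\textbf{Step 3} (Termination). At level $\max\{1,\lceil\log_2(n/m)\rceil\}$ the groups are singletons. Set $x'_j=\lambda_{\{j\}}x_j$ for the kept indices and $x'_j=0$ otherwise. This solves (VP). By \eqref{eq:group}, level $t$ costs $O(W/2^t+m^\omega)$, and summing gives the bound.
\end{proof}

\begin{rem}[Strong polynomiality]\label{rem:bits}
For rational data, all numbers in this section have polynomial length. Suppose that \textsc{Sweep} has chosen $p$ pivots. The current $s$, and each column passed to the next call, is obtained from its initial value by adding the unique combination of the first $p$ original columns that makes it vanish on those pivots. Its entries are therefore ratios of minors of the initial matrix $(D,s)$. Fast multiplication and elimination on such entries keep lengths polynomial. In Theorem \ref{thm:primal}, lengths do not accumulate across levels, since the kept multipliers are the unique solution of $\sum_G\lambda_Ga_G=b$.
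\end{rem}

\section{A random walk for dual vertices}\label{sec:walk}

\begin{thm}\label{thm:dual}
Let Assumption \ref{ass} hold and fix $\varepsilon>0$. There is a randomized algorithm that always returns a correct solution of \textup{(VD)}, with expected cost
\begin{equation}\label{eq:cost}
O\big((W+m^\omega)\,m^{\varepsilon}\log^{C_\varepsilon}(2n)\big).
\end{equation}
The constants depend only on $\varepsilon$ and $\omega$.
\end{thm}

We first describe a walk that makes a constant fraction of the missing constraints active. Put $L=\lceil3/\varepsilon\rceil$; constants may depend on $L$ from now on. The walk uses an integer $K\ge2^{14}$ with $K^L\le m$, and the parameters
\[
q=\lceil9\ln n\rceil,\qquad \theta=(8\cdot64^L\ln n)^{-1/2}.
\]

\subsection{Systems of slabs}
The walk tries to stay inside symmetric slabs $|a_i(u)|\le\rho_i$ and to reach the boundary of many of them. It moves in subspaces $U\subseteq\R^m$, each with its own Euclidean norm $\|\cdot\|_U$. Such a space is stored as an orthonormal basis for that norm. For linear forms $f$ and $g$, we write $|f|_U$ and $(f,g)_U$ for the dual norm and inner product of their restrictions to $U$. A set of indices is \emph{independent on $U$} if the restrictions of its forms $a_i$ are linearly independent.

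\begin{defn}\label{def}
Let $0\le\ell\le L$ and $k=K^\ell$. An \emph{instance of level $\ell$} consists of a Euclidean space $U\subseteq\R^m$ of dimension at most $k$, a set $S\subseteq\{1,\dots,n\}$, radii $\rho_i\ge0$ for $i\in S$, and a list $J=(j_1,\dots,j_k)$ of elements of $S$. We require that
\begin{equation}\label{eq:witness}
|a_j|_U>0\ \text{ and }\ |a_j|_U\ge\rho_j\quad\text{for } j\in J,\qquad \sum_{r,r'=1}^k(e_r,e_{r'})_U^2\le2k,
\end{equation}
where $e_r=a_{j_r}/|a_{j_r}|_U$.
\end{defn}

Thus $J$ lists $k$ slabs that have nearly orthogonal normals and whose boundaries are within distance $1$ of the origin. They guarantee that short steps are enough to hit constraints.

\subsection{The recursive walk}
The procedure \textsc{Walk} takes an instance and returns a point $u\in U$ and a set $T\subseteq S$.

At level $0$, the space $U$ is spanned by a unit vector $z$. Choose $i\in S$ with $a_i(z)\ne0$ minimizing $\tau=\rho_i/|a_i(z)|$. Return $T=\{i\}$ and $u=\pm\tau z$, with a uniformly random sign.

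At level $\ell\ge1$, put $B=k/K$, $u=0$ and $T=\emptyset$. Perform the following \emph{phase} for $t=1,\dots,\lfloor K/64\rfloor$, and then return $(u,T)$.

\begin{itemize}
\item[(a)] \emph{Remaining radii.} Set $\rho_i'=\max\{0,\rho_i-|a_i(u)|\}$ for $i\in S$.

\item[(b)] \emph{Sample.} Draw a list $R$ of $kK^2$ independent indices from $S$, with probabilities $\mu(i)=w_i/W(S)$. Add to $T$ a maximal set of sampled indices with $\rho'_i=0$ that keeps $T$ independent on $U$. If now $|T|\ge k/32$, stop and return $(u,T)$.

\item[(c)] \emph{Metric.} Let $V$ consist of the $v\in U$ that satisfy $a_i(v)=0$ for $i\in T$ and are orthogonal in $U$ to the spaces $U_1,\dots,U_{t-1}$ of the earlier phases. For $i\in R$, let $g_i=a_i/\rho'_i$ if $\rho'_i>0$, and $g_i=0$ otherwise. Equip $V$ with the norm
\begin{equation}\label{eq:metric}
\|v\|_V^2=\|v\|_U^2+K^{-2}\sum_{i\in R}g_i(v)^2 .
\end{equation}

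\item[(d)] \emph{Subspace.} The \emph{candidates} are the forms $e_1,\dots,e_k$, each with mass $1$, and the forms $g_i$ for $i\in R$, each with mass $K^{-2}$. A candidate $h$ is \emph{long} if $|h|_V\ge1/8$. Draw $B$ long candidates $h_1,\dots,h_B$ independently, with probabilities proportional to mass times $|h|_V^2$. Repeat the draw until
\begin{equation}\label{eq:accept}
\sum_{r,r'=1}^B\frac{(h_r,h_{r'})_V^2}{|h_r|_V^2\,|h_{r'}|_V^2}\le2B .
\end{equation}
Let $J_t$ list the indices of the constraints from which these candidates come. Let $U_t\subseteq V$ be the span of the vectors that represent $h_1,\dots,h_B$ in the inner product of $V$. Give it the norm $\|v\|_{U_t}=\|v\|_V/8$.

\item[(e)] \emph{Filter.} Draw independent standard Gaussian vectors $z_1,\dots,z_q$ in $U_t$, and set
\[
S_t=J_t\cup\big\{i\in S:\ \max_{r}|a_i(z_r)|>\theta\rho'_i\big\}.
\]

\item[(f)] \emph{Move.} Compute $(v,T')=\textsc{Walk}(U_t,S_t,\rho',J_t)$ at level $\ell-1$. Replace $u$ by $u\pm v$, with a fresh uniformly random sign. Add to $T$ those $i\in T'$ for which now $|a_i(u)|\ge\rho_i$.
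\end{itemize}

The procedure is defined even if $u$ leaves some slab. The next three statements are proved in Section \ref{sec:proof}.

\begin{lem}\label{lem:select}
In step \textup{(d)}, long candidates exist and each draw satisfies \eqref{eq:accept} with probability at least $1/2$. Moreover, $(U_t,S_t,\rho',J_t)$ is an instance of level $\ell-1$.
\end{lem}

\begin{prop}\label{prop:walk}
For every instance of level $\ell$, the output of \textsc{Walk} has the following properties.
\begin{enumerate}
\item The set $T$ is independent on $U$, and $|a_i(u)|\ge\rho_i$ for $i\in T$.
\item $\E|T|\ge512^{-\ell}k$.
\item $\E\exp(f(u))\le\exp(64^\ell|f|_U^2/2)$ for every linear form $f$.
\item With probability at least $1-k/n^2$, we have $|a_i(u)|\le\rho_i$ for all $i\in S$.
\end{enumerate}
\end{prop}

\begin{prop}\label{prop:cost}
The expected cost of \textsc{Walk} at level $L$ is $O\big(K^3(W+m^\omega)\log^{2L+1}n\big)$.
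\end{prop}

\subsection{From the walk to a vertex}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
\textbf{Step 1} (An auxiliary basis). We first find an arbitrary basis $I_0$. This can be done by \cite{CKL}, or as follows. Keep an independent set $I_0$ and the set $S_0$ of columns outside its span. Draw $2m$ uniform elements of $S_0$, and extend $I_0$ so that it spans them. Update $S_0$ by testing each column against a Gaussian vector orthogonal to the new span.

Among $2m+1$ vectors in $\R^m$, at most $m$ lie outside the span of the others. By symmetry, the expected size of $S_0$ is at least halved in each round. So $I_0$ becomes a basis after an expected $O(\log(2n))$ rounds, each of cost $O(W+m^\omega)$.

\smallskip\noindent
\textbf{Step 2} (One round). We keep a feasible $y$ and an independent set $I$ of constraints active at $y$, starting with $I=\emptyset$. Let $d=m-|I|$ and suppose that $d>2^{14L}$. Put
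\[
K=\lfloor(d-1)^{1/L}\rfloor\ge2^{14},\qquad k=K^L\ge2^{-L}(d-1),\qquad \rho_i=c_i-a_i(y).
\]
The space $U^+=\{u:\langle b,u\rangle=0,\ a_i(u)=0\text{ for }i\in I\}$ has dimension at least $d-1\ge k$. Choose indices in $I_0$ whose forms are a basis of its dual. Let $J$ consist of $k$ of them, and let $U\subseteq U^+$ be the common kernel of the others. Give $U$ the norm for which the forms $a_j/(1+\rho_j)$, $j\in J$, are orthonormal. With $S=\{1,\dots,n\}$, this is an instance of level $L$, built in $O(W+m^\omega)$ operations.

Run \textsc{Walk} and check whether $|a_i(u)|\le\rho_i$ for all $i$. If not, discard the output. Otherwise $y+u$ and $y-u$ are both feasible and have the same objective value as $y$. By Proposition \ref{prop:walk}(1), at least half of the constraints in $T$ are active at one of these points. Move there and add those constraints to $I$. The old constraints in $I$ vanish on $U$, so they stay active and $I$ stays independent.

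\smallskip\noindent
\textbf{Step 3} (Number of rounds). Since $n\ge k\ge2^{14L}$, the output is discarded with probability at most $k/n^2\le512^{-L}/2$. Also $|T|\le k$. By Proposition \ref{prop:walk}(2), the expected decrease of $d$ is therefore at least $512^{-L}k/4$, a constant fraction of $d$. Hence $d\le2^{14L}$ after an expected $O(\log(2m))$ rounds. As $K^3\le m^\varepsilon$, Proposition \ref{prop:cost} shows that their total expected cost is within \eqref{eq:cost}.

\smallskip\noindent
\textbf{Step 4} (The last dimensions). If $d\ge1$, let the columns of $Z\in\R^{m\times d}$ be a basis of the common kernel of the forms in $I$. Use $I_0$ to solve $Af=b$. Run $\textsc{Sweep}(A^\top Z)$ from $s=c-A^\top y$, as in Corollary \ref{cor:dual}. The returned indices complete $I$ to a basis of active constraints, and the dual objective does not decrease. Since $d$ is bounded, this costs $O(W+m^\omega)$.
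\end{proof}

\section{Recovery of an optimal basis}\label{sec:basis}

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold. Given optimal solutions of \eqref{P} and \eqref{D}, an optimal basis can be computed
\begin{enumerate}
\item by a deterministic strongly polynomial algorithm, in $O(nm^{\omega-1})$ operations;
\item for each fixed $\varepsilon>0$, by a randomized algorithm that is always correct, with expected cost \eqref{eq:cost}.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem \ref{thm:primal} gives an optimal $x'$ with independent support. Corollary \ref{cor:dual} or Theorem \ref{thm:dual} gives an optimal $y'$ and a basis $I$ active at $y'$. By complementary slackness, the constraints in $\supp x'$ are also active at $y'$.

Use Theorem \ref{thm:la} to extend $\supp x'$ to a basis inside $\supp x'\cup I$. This set has at most $2m$ elements, so the cost is $O(m^\omega)$. The resulting basis contains $\supp x'$ and is active at $y'$, so it is optimal. The cost of Theorem \ref{thm:primal} is within both bounds, and Remark \ref{rem:bits} gives strong polynomiality in (1).
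\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with linear algebra}

\begin{prop}\label{prop:lower}
Solving a nonsingular $m\times m$ system $Mz=v$ reduces, with $O(m^2)$ extra operations, to \textup{(VP)} with $n=m+1$ and to \textup{(VD)} with $n=m$. Finding a column basis of a matrix of rank $m$ is a special case of \textup{(OB)}.
\end{prop}

\begin{proof}
For (VP), take $A=(M,-v)$, $x=(1,\dots,1)$, $b=Ax$ and $c=0$. The output $x'$ has a zero entry, so $x'-x$ is a nonzero multiple of $(z,1)$. For (VD), change the signs of equations so that $v\ge0$. Take $A=M^\top$, $c=v$, $b=0$ and $y=0$. The only vertex is $z$. For (OB), take $b$, $c$, $x$ and $y$ all equal to zero.
\end{proof}

Any improvement of the exponent $\omega$ for (VP) or (VD) would therefore solve general linear systems faster than is currently known. This is a reduction, and it does not give an unconditional lower bound.

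\subsection{Two applications}

\begin{rem}[Sparsification of networks]
Consider a shallow network with $P$ neurons, outer weights $\alpha\in\R^P$ and activation matrix $\Phi\in\R^{N\times P}$ on $N$ data points. Multiply column $j$ of $\Phi$ by the sign of $\alpha_j$, and apply Theorem \ref{thm:primal} with $x_j=|\alpha_j|$ and $c_j=1$. The result is a network with at most $N$ of the original neurons, the same outputs on the data, and no larger $\ell^1$ norm. Thus the task of \cite[Alg.\ 1]{LZ} takes $O(NP+N^\omega\log(2+P/N))$ operations.
\end{rem}

\begin{rem}[A facet of a convex hull]
Let $a_1,\dots,a_n$ span $\R^m$ and have mean zero. The facets of their convex hull correspond to the vertices of $\{y:a_i(y)\le1\text{ for all }i\}$, which contains $0$. Theorem \ref{thm:dual} therefore finds a facet in an expected $(nm+m^\omega)m^\varepsilon$ operations, up to logarithmic factors. No general position is needed.
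\end{rem}

\section{Technical proofs}\label{sec:proof}

\begin{proof}[Proof of Lemma \ref{lem:select}]
\textbf{Step 1} (Mass of the long candidates). The codimension of $V$ in $U$ is at most $k/32+(K/64)B\le k/16$. Use orthonormal coordinates of $U$ to identify forms with vectors, and replace each $g_i$ by its orthogonal projection onto $V$. Put
\[
E=\sum_{r=1}^ke_re_r^\top,\qquad G=K^{-2}\sum_{i\in R}g_ig_i^\top .
\]
By \eqref{eq:witness}, $\tr E=k$ and $\|E\|_F^2\le2k$. Let $Q$ equal $(\mathrm{Id}+G)^{-1}$ on $V$ and $0$ on its orthogonal complement. Then
\[
(h,h')_V=h^\top Qh',\qquad 0\preceq Q\preceq \mathrm{Id},\qquad \tr(\mathrm{Id}-Q)=\operatorname{codim}V+\tr(QG).
\]
The sum of mass times $|h|_V^2$ over all candidates is $\tr(QE)+\tr(QG)$. We claim that it is at least $k/16$. Indeed, if $\tr(QG)<k/16$, then $\|\mathrm{Id}-Q\|_F^2\le\tr(\mathrm{Id}-Q)\le k/8$, and so
\[
\tr(QE)=k-\tr((\mathrm{Id}-Q)E)\ge k-\sqrt{k/8}\,\sqrt{2k}=k/2 .
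\]
The total mass is $2k$, so the candidates that are not long contribute at most $k/32$. The long ones therefore contribute some $Z\ge k/32$.

\smallskip\noindent
\textbf{Step 2} (Near orthogonality). Since $0\preceq Q^{1/2}GQ^{1/2}\preceq\mathrm{Id}$ and $\dim U\le k$,
\[
\|Q^{1/2}(E+G)Q^{1/2}\|_F^2\le(\sqrt{2k}+\sqrt k)^2\le6k .
\]
The left side is the sum of $(h,h')_V^2$ over all ordered pairs of candidates, weighted by the product of their masses. Hence each term of \eqref{eq:accept} with $r\ne r'$ has expectation at most $6k/Z^2\le6144/k$. The sum of these terms has expectation at most $6144B/K\le B/2$. The diagonal terms sum to $B$. Markov's inequality gives \eqref{eq:accept} with probability at least $1/2$.

\smallskip\noindent
\textbf{Step 3} (The new instance). Clearly $\dim U_t\le B$. The space $U_t$ contains the vectors representing the $h_r$, so $(h_r,h_{r'})_{U_t}=64\,(h_r,h_{r'})_V$. Thus $|h_r|_{U_t}\ge1$, and \eqref{eq:accept} is the last condition in \eqref{eq:witness}. Each $h_r$ equals $a_j/\beta$ on $V$, where either $\beta=|a_j|_U\ge\rho_j\ge\rho'_j$ or $\beta=\rho'_j$. In both cases $\beta>0$. Therefore $|a_j|_{U_t}\ge\beta$ gives the other two conditions.
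\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:walk}]
At level $0$, properties (1), (2) and (4) hold by construction. By \eqref{eq:witness} we have $\tau\le1$, so (3) follows from $\cosh t\le\exp(t^2/2)$. Let $\ell\ge1$ and assume the proposition at level $\ell-1$.

\smallskip\noindent
\textbf{Step 1} (Proof of (1)). Step (b) preserves independence by definition. In step (f), the forms already in $T$ vanish on $U_t$, while $T'$ is independent on $U_t$. So $T\cup T'$ is independent on $U$. An index $i$ satisfies $|a_i(u)|\ge\rho_i$ when it enters $T$, and all later moves lie in the kernel of $a_i$.

\smallskip\noindent
\textbf{Step 2} (Proof of (2)). Consider step (f) before the move, and let $i\in T'$. Then $|a_i(v)|\ge\rho'_i\ge\rho_i-|a_i(u)|$. For at least one of the two signs,
\[
|a_i(u\pm v)|=|a_i(u)|+|a_i(v)|\ge\rho_i .
\]
So each execution of (f) adds at least $512^{1-\ell}B/2$ indices in conditional expectation.

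If the procedure stops in (b) with probability at least $1/2$, then $\E|T|\ge k/64$. Otherwise each of the $\lfloor K/64\rfloor\ge K/128$ phases reaches (f) with probability at least $1/2$, and
\[
\E|T|\ge\frac{K}{128}\cdot\frac12\cdot\frac{512^{1-\ell}B}{2}=512^{-\ell}k .
\]

\smallskip\noindent
\textbf{Step 3} (Proof of (3)). Let $f_t$ be the norm of the restriction of $f$ to $U_t$, measured with $\|\cdot\|_U$. The spaces $U_t$ are mutually orthogonal in $U$, so $\sum_tf_t^2\le|f|_U^2$ for every outcome. By \eqref{eq:metric}, $\|v\|_{U_t}\ge\|v\|_U/8$ on $U_t$, and hence $|f|_{U_t}\le8f_t$.

Condition on everything before the recursive call of phase $t$. By induction, the conditional expectation of $\exp(f(\pm v))$ is at most $\exp(64^\ell f_t^2/2)$. Therefore
\[
\exp\Big(f(u)-\frac{64^\ell}{2}\sum_tf_t^2\Big),
\]
with the sum taken over the completed phases, is a supermartingale starting at $1$. This gives (3).

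\smallskip\noindent
\textbf{Step 4} (Proof of (4)). By the triangle inequality, it suffices that $|a_i(v)|\le\rho'_i$ for all $i\in S$ in every phase. For the indices in $S_t$, this fails with total probability at most $B/n^2$, by induction.

Now fix $i\in S$ and condition on everything up to step (d). We bound the probability that $i\notin S_t$ and $|a_i(v)|>\rho'_i$.
\begin{itemize}
\item Suppose that $|a_i|_{U_t}>\theta\rho'_i$. Then $i\notin S_t$ requires $q$ independent standard Gaussian variables to lie in $[-1,1]$. This has probability at most $0.7^q\le n^{-3}$.
\item Suppose that $|a_i|_{U_t}\le\theta\rho'_i$. If $\rho'_i=0$, then $a_i(v)=0$. Otherwise, (3) at level $\ell-1$ shows that $|a_i(v)|>\rho'_i$ has probability at most $2\exp(-1/(2\cdot64^L\theta^2))=2n^{-4}\le n^{-3}$.
\end{itemize}
A union bound over indices and phases bounds the probability of failure by $(K/64)(B+1)/n^2\le k/n^2$.
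\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cost}]
\textbf{Step 1} (Few constraints pass the filter). Consider one phase at level $\ell\ge1$, and condition on everything up to step (a). For $z\in U$, let
\[
F(z)=\{i\in S:\ |a_i(z)|>\theta\rho'_i\}.
\]
This is the disjoint union of the positivity sets of the two functions $i\mapsto\pm a_i(z)-\theta\rho'_i$. These functions lie in a space of dimension at most $k+1$ that does not depend on $R$. Let $\mu_R$ be the empirical measure of $R$. Theorem \ref{thm:vc} gives
\begin{equation}\label{eq:dev}
\E\sup_{z\in U}|\mu(F(z))-\mu_R(F(z))|=O(1/K).
\end{equation}

By the maximality in step (b), every sampled form with $\rho'_i=0$ vanishes on $V$. So for $z\in U_t$, Markov's inequality and \eqref{eq:metric} give
\[
\mu_R(F(z))\le\frac{1}{\theta^2kK^2}\sum_{i\in R}g_i(z)^2\le\frac{\|z\|_V^2}{\theta^2k}=\frac{64\,\|z\|_{U_t}^2}{\theta^2k}.
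\]
Given $U_t$, each Gaussian vector in step (e) has $\E\|z_r\|^2_{U_t}\le B$. The bound \eqref{eq:dev} is uniform in $z$, so it applies although $U_t$ depends on $R$. We obtain $\E\,\mu(F(z_r))=O(\theta^{-2}/K)$. Summing over the $q$ vectors and adding $J_t$,
\begin{equation}\label{eq:weight}
\E\,W(S_t)\le O(\log^2n)\,\frac{W(S)}{K}+B(m+1).
\end{equation}

\smallskip\noindent
\textbf{Step 2} (Total weight at each level). Let $W_\ell$ be the expected sum of $W(S)$ over all calls at level $\ell$, so that $W_L\le W$. There are at most $K^{L-\ell}$ such calls, each with at most $K$ phases. By \eqref{eq:weight} and $K^L\le m$,
\[
W_{\ell-1}\le O(\log^2n)\,W_\ell+m(m+1).
\]
Hence $W_\ell=O((W+m^2)\log^{2L}n)$ for every $\ell$.

\smallskip\noindent
\textbf{Step 3} (Operations). The vectors $u$ and $z_r$ are stored in $\R^m$. Steps (a) and (e) therefore cost $O(q\,W(S)+qmk)$. Drawing $R$ costs $O(W(S)+kK^2\log n)$.

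Expressing the forms of $R$, $J$ and $T$ in the basis of $U$ is a product of an $O(kK^2)\times m$ matrix with a matrix of size at most $m\times k$. It costs $O(K^2mk^{\omega-1})$. The remaining work in (b)--(d) consists of products, eliminations and orthonormalizations of matrices of size at most $O(kK^2)\times k$, and of converting the basis of $U_t$ back to $\R^m$. By Theorem \ref{thm:la} and Lemma \ref{lem:select}, its expected cost is within the same bound, up to a factor $\log n$ for sampling.

So a phase costs $O((W(S)+K^2mk^{\omega-1})\log n)$ in expectation, excluding its recursive call. All phases at level $\ell$ together cost
\[
O\big((KW_\ell+K^{L-\ell+3}\,m\,K^{\ell(\omega-1)})\log n\big)=O\big((KW_\ell+K^3m^\omega)\log n\big),
\]
because $K^{L-\ell}K^{\ell(\omega-1)}\le K^{L(\omega-1)}\le m^{\omega-1}$. The calls at level $0$ cost $O(W_0+m^2)$ in total. Summing over the $L+1$ levels completes the proof.
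\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

\textit{Conclusion.}
Passing from a solution of a linear program to a vertex or to an optimal basis can be done with the exponents known for the corresponding problems of linear algebra. Permanent removal of variables turns the deterministic problem into a recursive elimination. A subgaussian walk in sampled subspaces then removes the need to read every constraint at every step.

\medskip
\textit{Perspectives.}
We do not know whether the factor $m^\varepsilon$ in \eqref{eq:cost} can be replaced by a power of $\log n$. It appears because each level of the walk loses a logarithmic factor, so we keep the number of levels bounded. The constants of the walk are also far too large for practical use. Algorithm \ref{alg:sweep} has the structure of a standard LU routine, and its behavior in floating-point arithmetic deserves study.

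A second question is how fast a point of a polytope given by inequalities can be written as a convex combination of at most $m+1$ vertices. The usual method solves one vertex problem for each term. We do not know whether the whole decomposition can be found at about the cost of a single vertex.

\end{document}
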